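\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{examplecont}{Example~\ref{ex:running} (continued)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\NT}{\mathcal{N}}
\newcommand{\dimH}{\dim_{\mathcal{H}}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dom}{\succeq}

\title{Determining the Winner Across Schmidt Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

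\begin{document}
\maketitle

\begin{abstract}
We determine how the winner of Schmidt's $(\alpha,\beta)$-game on a nonzero real Banach space can depend on the parameters. For any two nontrivial pairs of parameters, one explicit inequality decides whether every set that is winning for the first pair is winning for the second. We then show that these implications are the only constraints: every division of the nontrivial parameters into winning, losing and undetermined ones that respects them is realized by a single target set. This describes all Schmidt diagrams, of which only four were known in full. In finite dimension, the Hausdorff dimension of the target can be prescribed as well, and the only further constraint is the threshold criterion of Bella\"iche and Rosenzweig. As a corollary, we obtain a sharp gap lemma for pairs of winning sets.
\end{abstract}

\section{Introduction}

\paragraph{Schmidt games.}
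Let $X$ be a nonzero real Banach space, let $S\subseteq X$, and let $P=(\alpha,\beta)\in(0,1)^2$. The \emph{$P$-game with target set $S$}, due to Schmidt (1966, \cite{Schmidt}), is played as follows:
\begin{itemize}
\item Player II opens with a closed ball of any positive radius.
\item In every round, Player I picks a closed ball inside the last one, with the radius multiplied by $\alpha$. Player II then picks a closed ball inside hers, with the radius multiplied by $\beta$.
\end{itemize}
The balls shrink to a point, the \emph{outcome}, and Player I wins if this point lies in $S$. We call $S$ \emph{$P$-winning} if Player I has a winning strategy, and \emph{$P$-losing} if Player II has one. A Borel set is one or the other by Martin (1975, \cite{Martin}), while a general set may be neither.

Schmidt observed that some parameters are trivial. If $1-2\beta+\alpha\beta\le0$, then every dense set is winning. If $1-2\alpha+\alpha\beta\le0$, then only $X$ is winning. The remaining parameters form the \emph{nontrivial region}
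$$\NT:=\{(\alpha,\beta)\in(0,1)^2\mid 1-2\alpha+\alpha\beta>0,\ 1-2\beta+\alpha\beta>0\}.$$
We write $W(S)$ and $L(S)$ for the sets of $P\in\NT$ for which $S$ is $P$-winning and $P$-losing, respectively.

\paragraph{Who wins the game?}
Bella\"iche and Rosenzweig (2026, \cite{BR}) approach this question through the size of the target. By their general principle \cite[Theorem 4.1]{BR}, a set is $P$-losing whenever its Hausdorff dimension is below the threshold
$$t(P):=\inf\{\dimH(S)\mid S\subseteq X\text{ is $P$-winning}\},$$
and they extend Schmidt's lower bound on $t(P)$ to complete metric spaces. For the game on the binary tree they also prove that nothing more can be read from the dimension. From the threshold on, the target may be won by either player or be undetermined \cite[Theorem 5.1]{BR}.

In Schmidt games there is a second source of information. The same target can be played with many parameters, and the winner of one game may reveal the winner of another.

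\begin{example}\label{ex:running}
Suppose that all we know about $S\subseteq\R$ is that it is $(\frac14,\frac14)$-winning. Consider the parameters
$$\left(\tfrac14,\tfrac12\right),\qquad\left(\tfrac15,\tfrac12\right),\qquad\left(\tfrac16,\tfrac12\right).$$
In all three games Player II has less room to move than before, and Player I has at least as much. In which of them is Player I certain to have a winning strategy?
\end{example}

Schmidt showed that an $(\alpha,\beta)$-winning set remains winning when $\alpha$ is decreased with $\alpha\beta$ held fixed, and when $\alpha$ is replaced by $\alpha(\alpha\beta)^k$ \cite[Lemmas 8 and 9]{Schmidt}. He asked whether winning is monotone in the parameters, and Freiling (1982, \cite{Freiling}) showed by an example that it is not. The set of all $P\in(0,1)^2$ for which $S$ is $P$-winning is called the \emph{Schmidt diagram} of $S$. Parts of the diagrams of particular sets were found by Zanger-Tishler and Kalia (2012, \cite{ZK}), Neckrasov and Zhan (2025, \cite{NZ}), and Tseng (2026, \cite{Tseng}). As noted in \cite{NZ}, only four diagrams have been described completely: those of $\emptyset$, $\Q$, $\R\setminus\Q$ and $\R$.

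\paragraph{Main results.}
For $P=(\alpha,\beta)\in\NT$, define the \emph{rate} and the \emph{thickness} of $P$ by
$$\lambda(P):=\alpha\beta,\qquad \tau(P):=\frac{\alpha\,(1-2\beta+\alpha\beta)}{1-2\alpha+\alpha\beta}.$$

\begin{definition}[domination]\label{def:dom}
Let $P,Q\in\NT$. If $\log\lambda(P)/\log\lambda(Q)$ is rational, let $\kappa(P,Q)$ be the number $\kappa\in(0,1)$ such that $\lambda(P)=\kappa^a$ and $\lambda(Q)=\kappa^b$ for coprime positive integers $a,b$. Otherwise, let $\kappa(P,Q):=1$. We say that $P$ \emph{dominates} $Q$, and write $P\dom Q$, if
$$\frac{\tau(Q)}{\lambda(Q)}\le\frac{\tau(P)}{\kappa(P,Q)}.$$
\end{definition}

The first theorem settles the comparison of any two nontrivial games.

\begin{theorem}\label{thm:compare}
Let $X$ be a nonzero real Banach space, and let $P,Q\in\NT$. The following are equivalent.
\begin{enumerate}
\item Every $P$-winning subset of $X$ is $Q$-winning.
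\item Every $Q$-losing subset of $X$ is $P$-losing.
\item $P\dom Q$.
\end{enumerate}
When they fail, there is a $G_\delta$ set that is $P$-winning and $Q$-losing.
\end{theorem}

\begin{examplecont}
For $P=(\frac14,\frac14)$ we have $\lambda(P)=\frac1{16}$ and $\tau(P)=\frac14$. For the three parameters $Q$ listed above, $\tau(Q)/\lambda(Q)$ equals $\frac25,\frac27,\frac29$, while $\tau(P)/\kappa(P,Q)$ equals $\frac12,\frac14,\frac14$. Thus Player I is certain to win the first game and the third, but she may lose the second.
\end{examplecont}

There could still be further laws, which involve many games at once or combine the parameters with the dimension. Our main theorem states that there are none. Call $W\subseteq\NT$ \emph{downward closed} if $P\in W$ and $P\dom Q$ imply $Q\in W$. Call $L\subseteq\NT$ \emph{upward closed} if $Q\in L$ and $P\dom Q$ imply $P\in L$.

\begin{theorem}\label{thm:main}
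Let $X$ be a nonzero real Banach space, and let $W,L\subseteq\NT$.
\begin{enumerate}
\item There is a set $S\subseteq X$ with $W(S)=W$ and $L(S)=L$ if and only if $W$ and $L$ are disjoint, $W$ is downward closed, and $L$ is upward closed.
\item Suppose that these conditions hold, that $X$ has finite dimension $d$, and that $\delta\in[0,d]$. Then $S$ can be chosen with $\dimH(S)=\delta$ if and only if $t(P)\le\delta$ for every $P\in\NT\setminus L$.
\end{enumerate}
\end{theorem}

We work in ZFC, and make no regularity assumption on $W$, $L$ or $S$. The first part yields the list of all Schmidt diagrams (Corollary~\ref{cor:diagrams}). The second part is the counterpart of \cite[Theorem 5.1]{BR} for all nontrivial Schmidt games at once. We do not compute the number $t(P)$, nor the diagrams of the particular sets studied in \cite{ZK,NZ,Tseng}.

\paragraph{A gap lemma.}
The gap lemma of Newhouse (1979, \cite{Newhouse}) says that two linked Cantor sets on the line intersect if the product of their thicknesses exceeds $1$. The next result explains the name we gave to $\tau$.

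\begin{corollary}\label{cor:gap}
Let $X$ be a nonzero real Banach space, and let $P,Q\in\NT$. Every $P$-winning subset of $X$ meets every $Q$-winning subset of $X$ if and only if
$$\tau(P)\,\tau(Q)\ge\kappa(P,Q).$$
\end{corollary}

For multiplicatively independent rates the threshold is that of Newhouse. For dependent rates it is strictly smaller.

\paragraph{Method.}
We first rewrite the game so that consecutive balls are required to intersect, rather than to be nested. In this form, one game can be simulated inside another by a simple rule whenever $P\dom Q$. For the converse, we attach to every $P$ an explicit $P$-winning set $S_P\subseteq\R$. It consists of the points that come close to suitable lattices at long runs of scales.

The main difficulty is that Player II has to avoid continuum many of these sets in a single play. We overcome it by drawing all the lattices from one supply that is only polynomially large in the length of the run. A Player II who moves at random stays close to a given run of unfavorable lattices with exponentially small probability, so he avoids the whole union almost surely.

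Several ingredients come from earlier work. Passing from a random strategy to a pure one, through a Borel superset and Martin's theorem, is the method of \cite[Theorem 4.5]{BR} and its application there. The quantities $1-2\alpha+\alpha\beta$ and $1-2\beta+\alpha\beta$, and the device of pushing in a fixed direction, are due to Schmidt \cite{Schmidt}. Steering toward a point and the multiplicative independence of scales are both used in \cite{NZ}. Simulations between games with different parameters appear in \cite{Schmidt,CFJ,NZ}. Broderick, Fishman and Simmons (2019, \cite{BFS}) used variants of Schmidt's game to prove intersection results for thick Cantor sets. Bernstein sets were used to produce undetermined Schmidt games in \cite{FLS,AFG}.

\paragraph{}
Section~\ref{sec:prelim} fixes notation and collects the known facts that we use. Section~\ref{sec:steer} develops the new form of the game, and Section~\ref{sec:sim} gives the simulation. Section~\ref{sec:tight} constructs the sets $S_P$ and completes the proof of Theorem~\ref{thm:compare}. Section~\ref{sec:class} proves Theorem~\ref{thm:main} and the corollaries. The proof of one lemma on Hausdorff dimension is deferred to Appendix~\ref{app:dim}.

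\section{Preliminaries}\label{sec:prelim}

\subsection{Schmidt Games on Banach Spaces}
We write $B(y,r)$ for the closed ball with center $y$ and radius $r$. In a nonzero normed space, $B(x,r')\subseteq B(y,r)$ if and only if $\|x-y\|\le r-r'$. Hence, once the first ball $B(y_0,r)$ is chosen, a play of the $(\alpha,\beta)$-game is a sequence of centers $y_0,x_0,y_1,x_1,\dots$ In round $n\ge0$, Player I chooses $x_n$ and Player II chooses $y_{n+1}$, subject to
\begin{equation}\label{eq:rules0}
\|x_n-y_n\|\le(1-\alpha)\lambda^nr,\qquad \|y_{n+1}-x_n\|\le\alpha(1-\beta)\lambda^nr,
\end{equation}
where $\lambda=\alpha\beta$. The outcome is denoted by $z$.

The outcome depends continuously on the play when the set of moves is given the discrete topology. Martin's theorem \cite{Martin} therefore takes the following form.

\begin{theorem}[Martin (1975)]\label{thm:martin}
If the target set is Borel, then one of the players has a winning strategy in the $P$-game. The same holds if the first ball is prescribed.
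\end{theorem}

The statements about trivial parameters follow from \eqref{eq:rules0}. If $1-2\beta+\alpha\beta\le0$, then Player I can undo every move of Player II, and so she can force any outcome close enough to $y_0$. If $1-2\alpha+\alpha\beta\le0$, then Player II can undo every move of Player I, and so he can force the outcome $y_0$. A set that is not dense is losing for all parameters.

The map $P\mapsto(\lambda,\tau)$ is a bijection from $\NT$ onto $(0,1)\times(0,\infty)$. Its inverse is given by $\alpha=\frac{2\lambda+\tau(1+\lambda)}{1+\lambda+2\tau}$ and $\beta=\lambda/\alpha$. The \emph{dual} of $P=(\alpha,\beta)$ is $P^*:=(\beta,\alpha)$. It has the same rate as $P$, and
\begin{equation}\label{eq:dual}
\tau(P)\,\tau(P^*)=\lambda(P).
\end{equation}

Throughout the paper we fix a unit vector $\ee\in X$ and a linear functional $f$ with $\|f\|=f(\ee)=1$. The image under $f$ of a play on $X$ is a play on $\R$. By moving parallel to $\ee$, a player can produce any legal move of that real play. In particular, if $S\subseteq\R$ is $P$-winning, then so is $f^{-1}(S)\subseteq X$.

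\subsection{Hausdorff Dimension and Cantor Sets}
We use the following case of \cite[Theorem 4.1]{BR}.

\begin{proposition}[Bella\"iche and Rosenzweig (2026)]\label{prop:BR}
If $\dimH(S)<t(P)$, then $S$ is $P$-losing.
\end{proposition}
\begin{proof}
The set $S$ lies in a Borel set of the same dimension. That set is not $P$-winning, so it is $P$-losing by Theorem~\ref{thm:martin}.
\end{proof}

A \emph{Cantor set} is a homeomorphic copy of $\{0,1\}^{\mathbb N}$. Every uncountable Borel subset of $\R$ contains one. There exists a \emph{Bernstein set}, that is, a set $\mathfrak B\subseteq\R$ such that both $\mathfrak B$ and its complement meet every Cantor set in $\R$. See \cite{Kechris} for both facts.

\section{Steering}\label{sec:steer}
In this section we rewrite the rules in terms of the rate and the thickness, and describe what each player can force.

\subsection{The Rules in Terms of Thickness}
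Fix $P=(\alpha,\beta)\in\NT$, with rate $\lambda$ and thickness $\tau$, and let $r$ be the radius of the first ball. Define
$$\gamma:=\frac{1-2\alpha+\alpha\beta}{1-\alpha\beta}>0,\qquad g_n:=\gamma\lambda^nr,\qquad p_n:=\tau g_n.$$
Since $\gamma\tau=(\alpha-2\lambda+\alpha\lambda)/(1-\lambda)$, we have $\gamma(1+\tau)=1-\alpha$ and $\gamma(\tau+\lambda)=\alpha(1-\beta)$. Thus \eqref{eq:rules0} becomes
\begin{equation}\label{eq:rules}
\|x_n-y_n\|\le g_n+p_n,\qquad \|y_{n+1}-x_n\|\le p_n+g_{n+1}.
\end{equation}
In words, each ball of the sequence $B(y_0,g_0),B(x_0,p_0),B(y_1,g_1),\dots$ must intersect the one before it. One may think of $p_n$ and $g_n$ as the radii of the pieces and the gaps of a Cantor set. The outcome lies in every ball of the original game, so
\begin{equation}\label{eq:tail}
\|z-y_n\|\le g_n/\gamma.
\end{equation}

We say that a player \emph{moves toward} $w\in X$ if the player chooses $w$ when this is legal, and otherwise advances along the segment to $w$ as far as \eqref{eq:rules} allows.

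\begin{lemma}[steering]\label{lem:steer}
Let $w\in X$.
\begin{enumerate}
\item Suppose that $R\ge p_n$ and $\|y_n-w\|\le g_n+R$. If Player I moves toward $w$, then $\|y_{n+1}-w\|\le g_{n+1}+R$.
\item Suppose that $R\ge g_{n+1}$ and $\|x_n-w\|\le p_n+R$. If Player II moves toward $w$, then $\|y_{n+1}-w\|\le R-g_{n+1}$ and $\|x_{n+1}-w\|\le p_{n+1}+R$. If his move is only within $\varepsilon$ of the move toward $w$, both bounds hold with $R+\varepsilon$ in place of $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case,
$$\|x_n-w\|\le\max\{0,\,g_n+R-(g_n+p_n)\}=R-p_n,$$
and the reply of Player II adds at most $p_n+g_{n+1}$. In the second case,
$$\|y_{n+1}-w\|\le\max\{0,\,p_n+R-(p_n+g_{n+1})\}=R-g_{n+1},$$
and the reply of Player I adds at most $g_{n+1}+p_{n+1}$. An error of $\varepsilon$ adds at most $\varepsilon$ to both bounds.
\end{proof}

A player can also push in a fixed direction. If Player I chooses $x_i=y_i+(g_i+p_i)\ee$ for all $i\ge n$, then
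\begin{equation}\label{eq:push}
f(z)-f(y_n)\ge\sum_{i\ge n}(g_i-g_{i+1})=g_n>0.
\end{equation}
With $-\ee$ in place of $\ee$, she forces $f(z)<f(y_n)$.

\subsection{Intersections of Open Winning Sets}
Two $P$-winning sets may be disjoint, but open ones behave better.

\begin{lemma}\label{lem:open}
Let $P\in\NT$, let $O_1,O_2,\dots\subseteq X$ be open $P$-winning sets, and let $G:=\bigcap_iO_i$. Then $G$ is $P$-winning. Moreover, for every strategy of Player II, the set
$$\{f(z)\mid z\in G\text{ is the outcome of a play consistent with this strategy}\}$$
contains a Cantor set.
\end{lemma}
\begin{proof}
Any ball of Player II can be regarded as the first ball of a new game. If Player I follows a winning strategy for $O_i$ from that ball, then after finitely many rounds the ball of Player II lies in $O_i$, because $O_i$ is open. Doing so for $i=1,2,\dots$ in turn, she wins with target $G$.

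Now fix a strategy of Player II. By \eqref{eq:push}, a position ending with a move $y_n$ has two finite extensions, consistent with this strategy, whose last balls lie in $\{f>f(y_n)\}$ and in $\{f<f(y_n)\}$. By the previous paragraph, both can be extended further so that their last balls lie in a prescribed $O_i$. Repeating this with $i=1,2,\dots$ gives a binary tree of positions. The outcome of each branch lies in $G$. The map that sends a branch to the value of $f$ at its outcome is continuous and injective.
\end{proof}

\section{Transferring the Winner}\label{sec:sim}
In this section we prove that domination is sufficient in Theorem~\ref{thm:compare}.

\begin{proposition}\label{prop:sim}
Let $P,Q\in\NT$ satisfy $P\dom Q$. Then every $P$-winning set is $Q$-winning, and every $Q$-losing set is $P$-losing.
\end{proposition}
\begin{proof}
Unprimed symbols refer to the $P$-game and primed symbols to the $Q$-game. Put $\kappa:=\kappa(P,Q)$. Start the two games so that $y_0=y_0'$ and $g_0=g_0'$. Note that the first ball of either game determines the first ball of the other.

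We describe an intermediary who acts as Player II in the $P$-game and as Player I in the $Q$-game, and who ensures that the two outcomes coincide. This proves both claims. Playing against a winning strategy of Player I in the $P$-game, the intermediary wins the $Q$-game as Player I. Playing against a winning strategy of Player II in the $Q$-game, the intermediary wins the $P$-game as Player II.

For $k\ge0$, let $n(k)$ be the largest $n\ge0$ such that $g_n>g'_{k+1}$, and put $n(-1):=0$. The sequence $n(k)$ is nondecreasing and unbounded. We claim that for every $k\ge0$,
\begin{equation}\label{eq:nk}
g_{n(k-1)+1}\le g'_k\qquad\text{and}\qquad p_{n(k)}\ge p'_k.
\end{equation}
The first inequality follows from the definition. For the second, note that $\lambda^{n(k)}>\lambda'^{\,k+1}$. If $\kappa<1$, both sides are integer powers of $\kappa$. So in all cases $\lambda^{n(k)}\ge\lambda'^{\,k+1}/\kappa$, and $P\dom Q$ gives
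$$p_{n(k)}=\tau g_0\lambda^{n(k)}\ge\frac{\tau\lambda'}{\kappa}\,g_0\lambda'^{\,k}\ge\tau'g_0\lambda'^{\,k}=p'_k.$$

The intermediary works in stages $k=0,1,\dots$ At the start of stage $k$, the last moves in the two games are $x_{n(k-1)}$ and $y'_k$, and they satisfy
\begin{equation}\label{eq:inv}
\|x_{n(k-1)}-y'_k\|\le p_{n(k-1)}+g'_k.
\end{equation}
For $k=0$ this is the rule \eqref{eq:rules} for the move $x_0$. Stage $k$ has two steps.
\begin{itemize}
\item In the $P$-game, the intermediary moves toward $y'_k$ until $x_{n(k)}$ has been chosen. (No move is needed if $n(k)=n(k-1)$.) By \eqref{eq:nk}, Lemma~\ref{lem:steer}(2) applies to each of these moves with $R=g'_k$. Hence $\|x_{n(k)}-y'_k\|\le p_{n(k)}+g'_k$.
\item In the $Q$-game, the intermediary makes one move toward $x_{n(k)}$. By \eqref{eq:nk}, Lemma~\ref{lem:steer}(1) applies with $R=p_{n(k)}$. Hence the reply satisfies $\|y'_{k+1}-x_{n(k)}\|\le g'_{k+1}+p_{n(k)}$, which is \eqref{eq:inv} for $k+1$.
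\end{itemize}
Both games continue forever, and the right-hand side of \eqref{eq:inv} tends to $0$. So the outcomes coincide.
\end{proof}

\section{Tightness of Proposition~\ref{prop:sim}}\label{sec:tight}
In this section we construct, for every $P\in\NT$, a $P$-winning set that is losing for every parameter not dominated by $P$. We also show that Player II can avoid all the relevant sets simultaneously.

\subsection{The Sets \texorpdfstring{$S_P$}{SP}}
Let $\langle x\rangle$ denote the distance from $x\in\R$ to the nearest integer. For $u,v\in\R$, an integer $m\ge1$, and $\theta>0$, define the open set
$$U(u,v,m,\theta):=\{x\in\R\mid \langle \exp(u+iv)\,x\rangle<\theta/2\text{ for }i=0,\dots,m-1\}.$$
Let $I_m:=m^{-2}\Z\cap[m,2m]$.

\begin{definition}[the set $S_P$]\label{def:SP}
Let $P\in\NT$, and let $\lambda,\tau,\gamma$ be the associated numbers. Put $\theta_P:=\tau/(1+\tau)$ and $v_P:=\log(1/\lambda)$. For integers $j,m\ge1$, let
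$$\theta_{P,j}:=\theta_P+(2+1/\gamma)\lambda^j,\qquad v_{P,j,m}:=m^{-2}\lceil m^2jv_P\rceil,$$
$$V_m(P,j):=\bigcup_{u\in I_m}U(u,v_{P,j,m},m,\theta_{P,j}).$$
Define
$$S_P:=\bigcap_{j\ge1}\ \bigcap_{M\ge1}\ \bigcup_{m\ge M}V_m(P,j).$$
For $A\subseteq\NT$, let $S_A:=\bigcup_{P\in A}S_P$.
\end{definition}

The sets $V_m(P,j)$ ask Player I to approach a lattice once in every $j$ rounds, $m$ times in a row. The rounding to $m^{-2}\Z$ costs her almost nothing. Its purpose is that, as $P$ varies and $jv_P$ stays bounded, only polynomially many pairs $(u,v)$ occur for each $m$.

\begin{proposition}\label{prop:SPwin}
For every $P\in\NT$ and all $j,M\ge1$, the open set $\bigcup_{m\ge M}V_m(P,j)$ is $P$-winning in $\R$. Consequently, $f^{-1}(S_P)$ is a countable intersection of open $P$-winning subsets of $X$, and it is $P$-winning.
\end{proposition}
\begin{proof}
Fix the first ball. The numbers $-\log(2(g_n+p_n))$ form an arithmetic progression with difference $v_P$. So for every large $m\ge M$ there is $n_0\ge0$ with
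$$u_0:=-\log(2(g_{n_0}+p_{n_0}))\in[m,2m-1].$$
Let $u:=m^{-2}\lceil m^2u_0\rceil\in I_m$ and $v:=v_{P,j,m}$. Player I plays arbitrarily before round $n_0$.

Fix $0\le i<m$, and put $n:=n_0+ij$ and $\ell:=\exp(-u-iv)$. Since
$$0\le(u+iv)-(u_0+ijv_P)\le\frac{i+1}{m^2}\le\frac1m,$$
we have
$$2(g_n+p_n)\exp(-1/m)\le\ell\le2(g_n+p_n).$$
By the upper bound, in round $n$ Player I can choose a point $x_n=w\in\ell\Z$. Then $|y_{n+1}-w|\le g_{n+1}+p_n$. In rounds $n+1,\dots,n+j-1$ she moves toward $w$. Lemma~\ref{lem:steer}(1) with $R=p_n$ gives $|y_{n+j}-w|\le g_{n+j}+p_n$. By \eqref{eq:tail},
$$|z-w|\le p_n+(1+1/\gamma)\lambda^jg_n,$$
however the play continues. By the lower bound on $\ell$,
$$\langle z/\ell\rangle\le\tfrac12\exp(1/m)\bigl(\theta_P+(1+1/\gamma)\lambda^j\bigr),$$
which is less than $\theta_{P,j}/2$ if $m$ is large enough. Different values of $i$ use disjoint sets of rounds, so she can do this for all $i<m$. Then $z\in U(u,v,m,\theta_{P,j})\subseteq V_m(P,j)$.

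The last assertion follows by taking preimages under $f$ and applying Lemma~\ref{lem:open}.
\end{proof}

\subsection{A Random Strategy for Player II}
The next proposition is the main step in the proofs of both theorems.

\begin{proposition}\label{prop:avoid}
Let $Q\in\NT$, and let $B\subseteq X$ be a closed ball of positive radius. There is a Borel set $H\subseteq\R$ that contains $\Q$, contains $S_P$ for every $P\in\NT$ that does not dominate $Q$, and has the following properties in the $Q$-game with first ball $B$.
\begin{enumerate}
\item For every strategy of Player I, the set
$$\{f(z)\mid z\text{ is the outcome of a play consistent with this strategy}\}\setminus H$$
contains a Cantor set.
\item Player II has a winning strategy for the target set $f^{-1}(H)$.
\end{enumerate}
\end{proposition}

For the rest of this subsection, $\lambda,\tau,\gamma,g_k,p_k$ refer to the $Q$-game with first ball $B$. Let $\xi_0,\xi_1,\dots$ be independent random variables, with $\xi_k$ uniform on the finite set $\frac1{k+1}\Z\cap[-1,1]$. Player II plays
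$$y_{k+1}:=x_k+\xi_k\,(p_k+g_{k+1})\,\ee.$$
Fix an arbitrary strategy of Player I. Applying $f$ gives a random play on $\R$, in which the move of Player I in round $k$ is a function of $\xi_0,\dots,\xi_{k-1}$. From now on $x_k,y_k,z$ denote the centers and the outcome of this real play. The outcome is a continuous function of $(\xi_k)$ on a product of finite sets, so no measurability question arises. Let $\mu$ be its distribution.

For $\theta\in(0,1)$ and $0<\eta<\min\{1,\tau\}$, put
$$\Lambda(\theta,\eta):=\log\frac{(\tau-\eta)(1-\theta)}{(\lambda+\eta)\,\theta}.$$
We consider only pairs $(\theta,\eta)$ for which $\Lambda:=\Lambda(\theta,\eta)$ is positive.

\begin{definition}[exposed scale]
A number $s\in\R$ is \emph{exposed at round $k$} if $\ell:=\exp(-s)$ satisfies
\begin{equation}\label{eq:exposed}
\frac{\theta\ell}2\le p_k-\eta g_k\qquad\text{and}\qquad\frac{(1-\theta)\ell}2\ge g_{k+1}+\eta g_k.
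\end{equation}
\end{definition}

Condition \eqref{eq:exposed} says that
$$\frac{\lambda+\eta}{1-\theta}\le\frac{\ell}{2g_k}\le\frac{\tau-\eta}{\theta}.$$
Hence the numbers exposed at round $k$ form an interval $J+kv_Q$, where $J$ is a closed interval of length $\Lambda$ that does not depend on $k$. Let $E:=J+v_Q\Z$.

At an exposed scale, the pieces of the set $\{x\mid\langle x/\ell\rangle<\theta/2\}$ are so short, and its gaps so long, that Player II can escape into a gap. He does so with positive probability even when he moves at random.

\begin{lemma}\label{lem:exit}
There are integers $h,k_0\ge1$ and a number $c\in(0,1)$, depending only on $Q$ and $\eta$, with the following property. Let $s$ be exposed at a round $k\ge k_0$. Conditionally on $\xi_0,\dots,\xi_{k-1}$, with probability at least $c$ the values $\xi_k,\dots,\xi_{k+h-1}$ guarantee that $\langle\exp(s)z\rangle>\theta/2$.
\end{lemma}
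\begin{proof}
Choose $h$ with $\lambda^h/\gamma<\eta/2$, and put
$$\varepsilon:=\frac{\eta}{2h(1+\tau)},\qquad k_0:=\lceil1/\varepsilon\rceil,\qquad c:=(\varepsilon/6)^h.$$
For $i\ge k_0$, the variable $\xi_i$ falls within $\varepsilon$ of any given point of $[-1,1]$ with probability at least $\lfloor\varepsilon(i+1)\rfloor/(2i+3)\ge\varepsilon/6$.

Let $\ell:=\exp(-s)$, let $w$ be a point of $\ell(\Z+\frac12)$ nearest to $x_k$, and let $R:=(1-\theta)\ell/2-\eta g_k$. By \eqref{eq:exposed}, $R\ge g_{k+1}$ and
$$|x_k-w|\le\frac\ell2=\frac{\theta\ell}2+R+\eta g_k\le p_k+R.$$
With conditional probability at least $c$, each of the next $h$ moves of Player II is within $\varepsilon(1+\tau)g_k=\eta g_k/(2h)$ of the move toward $w$. On this event, $h$ applications of Lemma~\ref{lem:steer}(2) give $|y_{k+h}-w|\le R+\eta g_k/2$. By \eqref{eq:tail},
$$|z-w|\le R+\frac{\eta g_k}2+\frac{\lambda^hg_k}\gamma<\frac{(1-\theta)\ell}2.$$
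Thus the distance from $z$ to $\ell\Z$ exceeds $\theta\ell/2$.
\end{proof}

Let $M\ge1$ be an integer. Call $v\in[1,M]$ \emph{admissible} if every arithmetic progression with $M$ terms and difference $v$ meets $E$. Let $H_m$ be the union of the sets $U(u,v,m,\theta)$ over all $u\in I_m$ and all admissible $v\in m^{-2}\Z$. Define
$$H(\theta,\eta,M):=\bigcap_{m_0\ge1}\ \bigcup_{m\ge m_0}H_m.$$

\begin{lemma}\label{lem:null}
$\mu(H(\theta,\eta,M))=0$.
\end{lemma}
\begin{proof}
Let $M':=M+\lceil\Lambda+hv_Q\rceil$, let $u\in I_m$, and let $v$ be admissible. Among the indices $0,\dots,m-1$, take $\lfloor m/M'\rfloor$ disjoint blocks of $M'$ consecutive indices. Among the first $M$ indices of each block, choose an index $i$ with $u+iv\in E$.

The chosen numbers $u+iv$ are at least $m$. So, when $m$ is large, each is exposed at some round $k\ge k_0$. As $v\ge1$, any two of them differ by at least $\Lambda+hv_Q$, and therefore their rounds differ by at least $h$. These rounds do not depend on the play. Applying Lemma~\ref{lem:exit} to them in increasing order, we get
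$$\mu(U(u,v,m,\theta))\le(1-c)^{\lfloor m/M'\rfloor}.$$
The set $H_m$ is a union of at most $(m^3+1)(Mm^2+1)$ such sets. Hence $\sum_m\mu(H_m)<\infty$, and the Borel--Cantelli lemma applies.
\end{proof}

\begin{lemma}\label{lem:contain}
If $P\in\NT$ does not dominate $Q$, then $S_P\subseteq H(\theta,\eta,M)$ for some rational $\theta,\eta$ and some $M$.
\end{lemma}
\begin{proof}
Put $\kappa:=\kappa(P,Q)$. As $\theta\downarrow\theta_P$ and $\eta\downarrow0$,
$$\Lambda(\theta,\eta)\longrightarrow\log\frac{\tau(Q)}{\lambda(Q)\,\tau(P)}>\log\frac1\kappa,$$
where the inequality is the assumption. Fix rational $\theta\in(\theta_P,1)$ and $\eta$, and a number $\Lambda_0$, such that $\Lambda=\Lambda(\theta,\eta)>\Lambda_0>\log(1/\kappa)$.

Choose $j$ so large that $\theta_{P,j}\le\theta$ and $jv_P\ge1$. If $\kappa<1$, then $v_P=a\log(1/\kappa)$ and $v_Q=b\log(1/\kappa)$ with $a,b$ coprime, and we also take $j$ coprime to $b$. Consider the multiples $0,jv_P,2jv_P,\dots$ modulo $v_Q$. If $\kappa=1$, they are dense. If $\kappa<1$, they run through all multiples of $\log(1/\kappa)$. In both cases there is $M_0$ such that the first $M_0$ of them meet, modulo $v_Q$, every closed interval of length $\Lambda_0$.

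It follows that if $M_0|v-jv_P|\le(\Lambda-\Lambda_0)/2$, then every arithmetic progression with $M_0$ terms and difference $v$ meets $E$. Take $M\ge\max\{M_0,jv_P+1\}$. Since $0\le v_{P,j,m}-jv_P\le m^{-2}$, the number $v_{P,j,m}$ is admissible for all large $m$. Hence $V_m(P,j)\subseteq H_m$ for all large $m$, and $S_P\subseteq H(\theta,\eta,M)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:avoid}]
Let $H'$ be the union of the sets $H(\theta,\eta,M)$ over all permitted rational pairs $(\theta,\eta)$ and all $M$, and let $H:=H'\cup\Q$. This Borel set depends only on $Q$ and on the radius of $B$. By Lemma~\ref{lem:contain}, it contains the required sets $S_P$.

By Lemma~\ref{lem:null}, $\mu(H')=0$. The proof of that lemma applies equally to any translate of the real play, so every translate of $H'$ is $\mu$-null. Moreover, $H'\neq\emptyset$, since it contains $S_P$ whenever $\lambda(P)=\lambda(Q)$ and $\tau(P)<\tau(Q)$. Therefore $\mu$ has no atoms, and $\mu(H)=0$.

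Let $K\subseteq\R$ be the compact set of outcomes of the real play, over all values of $(\xi_k)$. Then $\mu(K\setminus H)=1$. So $K\setminus H$ is an uncountable Borel set, and it contains a Cantor set. This proves the first property. In particular, no strategy of Player I wins with target $f^{-1}(H)$, and the second property follows from Theorem~\ref{thm:martin}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compare}}
\begin{proof}[Proof of Theorem~\ref{thm:compare}]
If $P\dom Q$, then items 1 and 2 hold by Proposition~\ref{prop:sim}. Otherwise, the $G_\delta$ set $f^{-1}(S_P)$ is $P$-winning by Proposition~\ref{prop:SPwin} and $Q$-losing by Proposition~\ref{prop:avoid}. It violates both items.
\end{proof}

\section{Prescribing the Winner for All Parameters}\label{sec:class}
In this section we prove Theorem~\ref{thm:main} and derive the corollaries.

\subsection{Proof of Theorem~\ref{thm:main}}
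For the statement about dimension we need one small set that serves all parameters with a small threshold. The following lemma is proved in Appendix~\ref{app:dim}.

\begin{lemma}\label{lem:dim}
Let $X$ be finite-dimensional, and let $\delta\ge0$. There are open sets $O_1,O_2,\dots\subseteq X$ such that $\dimH(\bigcap_iO_i)\le\delta$, and each $O_i$ is $P$-winning for every $P\in\NT$ with $t(P)\le\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sets $W(S)$ and $L(S)$ are always disjoint. The other conditions are necessary by Propositions~\ref{prop:sim} and~\ref{prop:BR}.

We prove sufficiency in both parts together. For the first part, let $Z:=X$ and $C:=\emptyset$. For the second, let $Z:=\bigcap_iO_i$ be given by Lemma~\ref{lem:dim}, and let $C\subseteq X$ be a nonempty compact set of dimension $\delta$. In both cases, Proposition~\ref{prop:SPwin} shows that
\begin{equation}\label{eq:ZP}
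\begin{gathered}
Z\cap f^{-1}(S_P)\text{ is a countable intersection of open $P$-winning sets}\\
\text{for every }P\in\NT\setminus L.
\end{gathered}
\end{equation}
Let $\mathfrak B\subseteq\R$ be a Bernstein set, and define
$$T:=S_W\cup\bigl(\mathfrak B\cap S_{\NT\setminus L}\bigr),\qquad S:=\bigl(Z\cap f^{-1}(T)\bigr)\cup C.$$
In the second part, $C\subseteq S\subseteq Z\cup C$, so $\dimH(S)=\delta$. Fix a closed ball $B$ of positive radius that is disjoint from $C$. Let $Q\in\NT$, and let $H$ be the set given by Proposition~\ref{prop:avoid} for $Q$ and $B$. There are three cases.
\begin{itemize}
\item Suppose that $Q\in W$. Then $Q\notin L$, and $S\supseteq Z\cap f^{-1}(S_Q)$. By \eqref{eq:ZP} and Lemma~\ref{lem:open}, $S$ is $Q$-winning.

\item Suppose that $Q\in L$. Since $L$ is upward closed, no element of $\NT\setminus L$ dominates $Q$. Since $W\subseteq\NT\setminus L$, we get $T\subseteq S_{\NT\setminus L}\subseteq H$. Thus $S\cap B\subseteq f^{-1}(H)$, and Player II wins by opening with $B$.

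\item Suppose that $Q\notin W\cup L$. Since $W$ is downward closed, no element of $W$ dominates $Q$. So $S_W\subseteq H$ and $T\subseteq H\cup\mathfrak B$. By Proposition~\ref{prop:avoid}(1), every strategy of Player I admits a play that opens with $B$ and has $f(z)\notin H\cup\mathfrak B$. The outcome of this play is not in $S$.

On the other hand, by \eqref{eq:ZP} and Lemma~\ref{lem:open}, every strategy of Player II admits a play with $z\in Z$ and $f(z)\in S_Q\cap\mathfrak B$. The outcome of this play is in $S$. Thus neither player has a winning strategy.
\end{itemize}
Hence $W(S)=W$ and $L(S)=L$.
\end{proof}

\subsection{Schmidt Diagrams}
Let $\check D:=\{(\alpha,\beta)\in(0,1)^2\mid1-2\beta+\alpha\beta\le0\}$.

\begin{corollary}\label{cor:diagrams}
The Schmidt diagrams of subsets of a nonzero real Banach space are exactly the empty set, the square $(0,1)^2$, and the sets $\check D\cup W$ with $W\subseteq\NT$ downward closed.
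\end{corollary}
\begin{proof}
A set that is not dense has an empty diagram, and $X$ has the whole square. A dense set $S\ne X$ has the diagram $\check D\cup W(S)$, and $W(S)$ is downward closed.

Conversely, let $W$ be downward closed. If $W=\NT$, take $S=X\setminus\{0\}$. By \eqref{eq:push}, Player I can force $f(z)\neq0$ for every parameter in $\NT$. If $W\ne\NT$, take the dense set $S=f^{-1}(S_W\cup\Q)$. By Propositions~\ref{prop:SPwin} and~\ref{prop:avoid}, it is winning on $W$ and losing on $\NT\setminus W$. In particular $S\ne X$.
\end{proof}

\begin{example}
By Theorem~\ref{thm:compare}, the $G_\delta$ set $S_P\subseteq\R$ has the diagram
$$\check D\cup\{Q\in\NT\mid\tau(Q)\le\tau(P)\lambda(Q)/\kappa(P,Q)\}.$$
In the coordinates $(\lambda,\tau)$, its nontrivial part is the region under the line $\tau=\tau(P)\lambda$, together with a vertical spike above every rate that is a rational power of $\lambda(P)$.
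\end{example}

\begin{example}
We always have $\kappa(P,Q)\ge\max\{\lambda(P),\lambda(Q)\}$. Hence $\{P\mid\tau(P)\le c\}$ and $\{P\mid\tau(P)\le\lambda(P)\}$ are downward closed, for every $c>0$. Now let $A\subseteq(0,1)$ be any set closed under positive rational powers. Then
$$\{P\in\NT\mid\tau(P)\le\lambda(P)\}\cup\{P\in\NT\mid\tau(P)\le1,\ \lambda(P)\in A\}$$
is downward closed as well, and it determines $A$. So there are $2^{\mathfrak c}$ different Schmidt diagrams, where $\mathfrak c=|\R|$.
\end{example}

\subsection{Corollaries of Theorem~\ref{thm:compare}}
\begin{proof}[Proof of Corollary~\ref{cor:gap}]
By \eqref{eq:dual}, the inequality $\tau(P)\tau(Q)\ge\kappa(P,Q)$ is equivalent to $P\dom Q^*$. Observe that after the first move of Player I, the $Q$-game becomes a $Q^*$-game with the roles of the players exchanged.

Suppose that $P\dom Q^*$, that $S$ is $P$-winning, and that $S'$ is $Q$-winning. Then $S$ is $Q^*$-winning. In the $Q$-game, let Player I follow a winning strategy for $S'$, and let Player II follow a winning strategy for $S$ in the resulting $Q^*$-game. The outcome lies in $S\cap S'$.

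Suppose instead that $P$ does not dominate $Q^*$, and let $S:=f^{-1}(S_P)$. By Proposition~\ref{prop:avoid}, Player II can avoid $S$ in the $Q^*$-game from every first ball. So $X\setminus S$ is $Q$-winning, while $S$ is $P$-winning.
\end{proof}

A set is called \emph{$\alpha$-winning} if it is $(\alpha,\beta)$-winning for every $\beta\in(0,1)$. This property depends only on a bound on the thickness.

\begin{corollary}
Let $0<\alpha\le\frac12$. A set $S\subseteq X$ is $\alpha$-winning if and only if it is $Q$-winning for every $Q\in\NT$ with $\tau(Q)<\alpha/(1-2\alpha)$. Here the bound is read as $\infty$ when $\alpha=\frac12$.
\end{corollary}
\begin{proof}
Each pair $(\alpha,\beta)$ lies in $\NT\cup\check D$. As $\beta\downarrow0$, it lies in $\NT$, and $\tau(\alpha,\beta)$ increases strictly to $\alpha/(1-2\alpha)$. A set that satisfies the stated condition is dense, so it is $\alpha$-winning.

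Conversely, let $S$ be $\alpha$-winning, and let $\tau(Q)<\alpha/(1-2\alpha)$. For large $k$, the parameter $P:=(\alpha,\lambda(Q)^k/\alpha)$ lies in $\NT$ and has $\tau(P)\ge\tau(Q)$. Since $\kappa(P,Q)=\lambda(Q)$, we get $P\dom Q$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:dim}}\label{app:dim}
Throughout this appendix $X$ is finite-dimensional. We first show that winning an open set is stable under small changes of the game. We then iterate one such set to obtain a small set that is winning for an open set of parameters.

\begin{lemma}\label{lem:stable}
Let $O\subseteq X$ be open. The set of triples $(P,y,r)$ such that Player I wins the $P$-game with target $O$ and first ball $B(y,r)$ is open in $(0,1)^2\times X\times(0,\infty)$.
\end{lemma}
\begin{proof}
By \eqref{eq:rules0}, we may write
$$x_n=y_n+(1-\alpha)\lambda^nr\,a_n,\qquad y_{n+1}=x_n+\alpha(1-\beta)\lambda^nr\,b_n,$$
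where $a_n,b_n$ range over the compact ball $B(0,1)$. A strategy $\sigma$ of Player II assigns a point $b_n\in B(0,1)$ to every finite sequence $(a_0,\dots,a_n)$. The set of strategies is thus compact in the product topology, and it does not depend on $(P,y,r)$.

For a fixed infinite sequence $(a_n)$, the outcome is a continuous function of $(P,y,r,\sigma)$, being the sum of a locally uniformly convergent series. Hence the set of quadruples for which $z\notin O$ for all $(a_n)$ is closed. Its projection along the compact factor is closed as well. This projection is the set of triples for which Player II wins, and by Theorem~\ref{thm:martin} its complement is the set in the statement.
\end{proof}

\begin{lemma}\label{lem:nbhd}
Let $P\in\NT$ and $s>t(P)$. There are an open neighborhood $N\subseteq\NT$ of $P$ and a set $Y\subseteq X$ with $\dimH(Y)\le s$ that is $Q$-winning for every $Q\in N$.
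\end{lemma}
\begin{proof}
Fix $\lambda_0\in(0,\lambda(P))$. Let $\mathcal K$ be the family of closed balls contained in $B(0,1)$ with radius at least $\lambda_0/3$. It is compact as a set of pairs $(y,r)$. Some $P$-winning set has dimension less than $s$. Cover it by countably many open balls $D_i$, with centers $c_i$ and radii $r_i<\lambda_0/3$, such that $\sum_i(3r_i)^s<1$.

By Lemma~\ref{lem:stable} and compactness, $P$ has an open neighborhood $N$ such that for every $Q\in N$ we have $\lambda(Q)>\lambda_0$, and Player I wins the $Q$-game with target $\bigcup_iD_i$ from every first ball in $\mathcal K$. Put $\varphi_i(x):=c_i+3r_ix$.

Let $Q\in N$, and let Player I follow such a strategy. Denote by $\rho_n$ the radius of the ball of Player II centered at $y_n$. Stop at the first $n$ for which this ball meets some $D_i$ with $r_i\ge\rho_n$. Such an $n$ exists, since otherwise the outcome would lie in no $D_i$. Also $n\ge1$, since $\rho_0\ge\lambda_0/3>r_i$.

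The previous ball of Player II also meets $D_i$, so the minimality of $n$ gives $r_i<\rho_{n-1}$. Thus $\rho_n>\lambda_0r_i$. The current ball is contained in $B(c_i,r_i+2\rho_n)\subseteq B(c_i,3r_i)$. It is therefore the image under $\varphi_i$ of a ball in $\mathcal K$, and Player I can start again in the rescaled game. In this way she forces the outcome into
$$A:=\bigcap_{k\ge1}\ \bigcup_{i_1,\dots,i_k}\varphi_{i_1}\circ\dots\circ\varphi_{i_k}(B(0,1)).$$
The set $A$ does not depend on $Q$. The balls of the $k$-th union have diameter at most $2\lambda_0^k$, and the $s$-th powers of their diameters sum to $2^s(\sum_i(3r_i)^s)^k$, which tends to $0$. Hence $\dimH(A)\le s$.

Let $Y$ be the union of the images of $A$ under the maps $x\mapsto c+\rho x$, where $\rho>0$ is rational and $c$ ranges over a countable dense subset of $X$. Every closed ball of positive radius is the image of a ball in $\mathcal K$ under one of these maps. So $Y$ has the required properties.
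\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
Fix $i\ge1$. Apply Lemma~\ref{lem:nbhd} with $s=\delta+1/i$ to every $P\in\NT$ with $t(P)\le\delta$. Countably many of the resulting neighborhoods cover all these parameters. The union $Y_i$ of the corresponding sets has dimension at most $\delta+1/i$, and it is $P$-winning whenever $t(P)\le\delta$.

Cover $Y_i$ by countably many open balls of diameter less than $1/i$, such that the $(\delta+2/i)$-th powers of their diameters sum to less than $1/i$. Let $O_i$ be the union of these balls. For every $s>\delta$, these covers show that $\bigcap_iO_i$ has zero $s$-dimensional Hausdorff measure.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFG} J. Atchley, L. Fishman, and S. Ghatti, \emph{Intersection games and Bernstein sets}, Involve \textbf{18} (2025), 813--820.

\bibitem{BR} I. Bella\"iche and A. Rosenzweig, \emph{Determining the winner in alternating-move games}, arXiv preprint, January 2026.

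\bibitem{BFS} R. Broderick, L. Fishman, and D. Simmons, \emph{Quantitative results using variants of Schmidt's game: dimension bounds, arithmetic progressions, and more}, Acta Arith. \textbf{188} (2019), 289--316.

\bibitem{CFJ} L. Crone, L. Fishman, and S. Jackson, \emph{Determinacy of Schmidt's game and other intersection games}, J. Symb. Log. \textbf{88} (2023), 1--21.

\bibitem{FLS} L. Fishman, T. Ly, and D. Simmons, \emph{Determinacy and indeterminacy of games played on complete metric spaces}, Bull. Aust. Math. Soc. \textbf{90} (2014), 339--351.

\bibitem{Freiling} C. Freiling, \emph{An answer to a question of Schmidt on $(\alpha,\beta)$ games}, J. Number Theory \textbf{15} (1982), 226--228.

\bibitem{Kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{Martin} D. A. Martin, \emph{Borel determinacy}, Ann. of Math. \textbf{102} (1975), 363--371.

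\bibitem{NZ} V. Neckrasov and E. Zhan, \emph{On nontrivial winning and losing parameters of Schmidt games}, Results Math. \textbf{80} (2025), article 236.

\bibitem{Newhouse} S. E. Newhouse, \emph{The abundance of wild hyperbolic sets and non-smooth stable sets for diffeomorphisms}, Publ. Math. IH\'ES \textbf{50} (1979), 101--151.

\bibitem{Schmidt} W. M. Schmidt, \emph{On badly approximable numbers and certain games}, Trans. Amer. Math. Soc. \textbf{123} (1966), 178--199.

\bibitem{Tseng} J. Tseng, \emph{$\delta$-badly approximable numbers and ubiquitously losing sets}, arXiv:2605.06325, 2026.

\bibitem{ZK} M. Zanger-Tishler and S. Kalia, \emph{On the winning and losing parameters of Schmidt's game}, MIT PRIMES preprint, 2012.

\end{thebibliography}

\end{document}
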